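# On the throughput of resource-constrained modulo scheduling with bounded unrolling on a fixed processor

Claude

*Autonomous unpublished manuscript*

**Abstract** Compilers for very long instruction word processors schedule an inner loop by unrolling it a few times and solving a resource-constrained modulo scheduling problem (RCMSP). This paper studies how much throughput this method can lose against the best schedule of the loop, periodic or not. We consider branch-free loops of unit-time tasks on a fixed processor, with arbitrary resource requirements, finitely many task classes and bounded latencies. For every ε > 0, an unrolling factor depending only on the processor and on ε brings the optimal modulo schedule of every loop within a factor 2 + ε of the optimal cycle time. Up to the ε term, the additive loss is at most the Dantzig-Wolfe resource bound. The constant 2 is best possible: for every ε, some processor with two resources has loops of n tasks that lose a factor 2 − ε unless they are unrolled Ω(n) times. Among processors that allow latency 2, the factor 1 + ε can be reached for every ε exactly when the resource constraints reduce to an issue width. The upper bounds are existence results, with an unrolling factor exponential in a power of 1/ε.

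**Keywords** cyclic scheduling, resource-constrained modulo scheduling, loop unrolling, retiming, Dantzig-Wolfe bound, worst-case analysis

## 1 Introduction

In cyclic scheduling, a finite set of tasks is repeated indefinitely under precedence and resource constraints. A schedule is judged by its cycle time, the average time spent per iteration. Compilers for very long instruction word (VLIW) processors meet this problem for each inner loop. Since they must produce a short program, they only search among modulo schedules, in which all iterations follow the same pattern [15]. The resulting optimization problem is the RCMSP.

Ayala and Artigues [1] compare integer linear programming formulations of the RCMSP and strengthen them by Dantzig-Wolfe decomposition. Such formulations can certify that a modulo schedule is the best modulo schedule. They do not tell how far it is from the best schedule, and periodic schedules are not dominant under resource constraints [8].

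The usual remedy is to unroll the loop $K$ times before scheduling it, which multiplies the code size by $K$. Without resource constraints, a suitable $K$ gives the optimal cycle time [14]. With resource constraints, the loss on any given loop still tends to zero as $K$ grows, and exact methods allowing a rational period have been proposed [6]. However, the required $K$ may depend on the loop. We ask what can be guaranteed when $K$ depends on the processor only.

The closest earlier results are worst-case analyses of heuristics. On identical processors, Gasperoni and Schwiegelshohn [7] and Calland *et al.* [3] obtain a ratio of about 2, and Chrétienne [4] proves a similar bound for regular list schedules. Benabid and Hanen [2] treat several resources with unit requirements and precedence delays, with a ratio that grows with the number of resources. On the negative side, Schwiegelshohn *et al.* [16] show that time-optimal programs need not exist for loops with conditional branches. To our knowledge, no guarantee for bounded unrolling was known to hold with the same constant on all processors. Nor was it known whether bounded unrolling can make the loss on branch-free loops arbitrarily small.

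This paper makes three contributions, for the model of Section 2.

1. On every processor, bounded unrolling achieves the ratio $2+\varepsilon$. The additive loss is essentially bounded by the resource part of the Dantzig-Wolfe relaxation of [1] (Theorem 1).
2. No constant below 2 holds for all processors, even with two resources. Doing better may require a code size quadratic in the size of the loop (Theorem 2).
3. Bounded unrolling achieves $1+\varepsilon$ on homogeneous processors (Theorem 1). It fails to do so on every other processor that allows latency 2 (Theorem 3). In particular, it fails for the ST200 resource table used in [1].

We borrow several tools. Cutting a loop along a retiming [11] and scheduling the resulting acyclic graph is the principle of decomposed software pipelining [7, 3]. Discarding a few tasks and reinserting them is used by Levey and Rothvoss [12]. Random delays come from Leighton *et al.* [10], and the counting of common subsequences from Chvátal and Sankoff [5]. The main new tool is a decomposition of an arbitrary loop into a bounded number of rigid and mutually distant groups. It is obtained by successive refinements, in the spirit of regularity lemmas.

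Section 2 states the problem and Section 3 reduces it to finite sets of task instances. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes. The more technical proofs are given in the appendices.

## 2 Problem Statement

A *processor* consists of $m$ resources with availabilities $B_s$, a finite list of task classes, and a maximum latency $L\ge1$. Each class has a non-zero vector of non-negative integer requirements, none exceeding the corresponding availability. A *configuration* is a multiset of classes whose total requirement fits in the availabilities. Let $w$ be the largest size of a configuration. The processor is *homogeneous* if every multiset of at most $w$ classes is a configuration. Constants hidden in $O(\cdot)$ depend only on the processor.

A *loop* has $n$ unit-time tasks, each with a class, and a set $E$ of arcs. Arc $(i,j)$ has a latency $\theta_i^j\in\{0,\dots,L\}$ and a distance $\omega_i^j\in\mathbb N$. Every circuit has positive total distance. As usual, the instances of a task are executed one after the other. We express this by including in $E$ an arc $(i,i)$ of latency and distance 1 for each task.

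A *schedule* gives a start time $\sigma_i^k\in\mathbb N$ to each instance $(i,k)$, $k\in\mathbb N$. The classes of the instances started at any time step must form a configuration, and

$$\sigma_j^{k+\omega_i^j}\ge\sigma_i^k+\theta_i^j,\qquad\forall(i,j)\in E,\ \forall k\in\mathbb N.\tag{1}$$

The *cycle time* of the schedule is $\max_i\limsup_k\sigma_i^k/k$. We denote by $\lambda^\infty$ its infimum over all schedules.

A schedule is *$K$-periodic* with period $\Lambda$ if $\sigma_i^{k+K}=\sigma_i^k+\Lambda$ for all $i$ and $k$. These are the modulo schedules of the loop unrolled $K$ times. Let $\lambda^{(K)}$ be the smallest value of $\Lambda/K$ among them. Thus $\lambda^{(1)}$ is the optimal period of the RCMSP.

Following [1], let $R$ be the family of feasible sets, that is, sets of tasks whose classes form a configuration. The *Dantzig-Wolfe resource bound* is

$$\lambda^{DW}=\min\Big\{\sum_{l\in R}z_l\ \Big|\ \sum_{l\ni i}z_l\ge1\ \ \forall i,\ \ z\ge0\Big\}.\tag{2}$$

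Aggregating constraints (23) and (24) of [1] over the time steps shows that the relaxations proposed there imply $\lambda\ge\lambda^{DW}$. We have

$$n/w\le\lambda^{DW}\le\lambda^\infty\le\lambda^{(K)}\le\lambda^{(1)}\le Ln.\tag{3}$$

For the second inequality, take a schedule of cycle time less than $\lambda$. For large $k$, its first $\lceil k\lambda\rceil$ steps contain $k$ instances of every task. Dividing the number of occurrences of each feasible set by $k$ gives a solution of (2). For the last inequality, start the tasks $L$ steps apart, in a topological order of the arcs of distance 0. The other inequalities are immediate.

## 3 Retiming and local scheduling framework

From now on we consider instances $(i,k)$ for all $k\in\mathbb Z$. Each arc $(i,j)$ induces arcs from $(i,k)$ to $(j,k+\omega_i^j)$. Their transitive closure is a strict partial order $\prec$. A $K$-periodic schedule extends to all $k\in\mathbb Z$ and remains feasible, as one sees by translation.

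A *retiming* is a vector $r\in\mathbb Z^n$ such that $r_j-r_i\le\omega_i^j$ for every arc. Retimings are closed under addition of an integer constant and under componentwise minimum and maximum. Let $\delta(i,j)$ be the least total distance of a path from $i$ to $j$, or $+\infty$ if there is none. We set

$$\delta_r(i,j)=\delta(i,j)+r_i-r_j\ge0.$$

The *layer* of instance $(i,k)$ is $k-r_i$. If $(i,k)\prec(j,k')$, the layer of $(j,k')$ exceeds that of $(i,k)$ by at least $\delta_r(i,j)$.

A *local schedule* of length $T$ for a finite set $X$ of instances assigns a step $t(x)\in\{0,\dots,T-1\}$ to each $x\in X$. It must satisfy the resource constraints, the latencies of the arcs inside $X$, and $t(x)\le t(y)$ whenever $x\prec y$. Let $T(X)$ be the minimum length.

**Lemma 1** *Let $X$ and $X'$ be finite sets of instances.*

*(a) If $X'\subseteq X$, then $T(X)\le T(X')+2L\,|X\setminus X'|$.*

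*(b) If they are disjoint and no instance of $X'$ precedes an instance of $X$, then $T(X\cup X')\le T(X)+T(X')+L$.*

*(c) If $X$ consists of $K_0$ consecutive layers, then $\lambda^{(K)}\le(1+K_0/K)\,(T(X)+L)/K_0$ for every $K$.*

**Proof** (a) We insert one instance $x$ at a time. If $x$ has no scheduled predecessor, put it $L$ steps before the beginning. Otherwise let $t$ be the last step containing a predecessor of $x$. By transitivity, no successor of $x$ is scheduled before $t$. Replace step $t$ by $2L+1$ steps. The first receives the predecessors of $x$ that were in step $t$, the middle one receives $x$, and the last receives the rest of step $t$. All constraints are satisfied.

(b) Concatenate the two local schedules with $L$ idle steps between them.

(c) Concatenate $\lceil K/K_0\rceil$ translates of an optimal local schedule of $X$, each followed by $L$ idle steps. Keep the first $K$ layers and repeat this pattern. No arc goes to a lower layer, so after a shift in time the result is a $K$-periodic schedule. ∎

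## 4 Upper bounds for a bounded unrolling factor

### 4.1 Decomposition into rigid groups

A natural attempt is to repeat a time window of a good schedule. This fails because, in that window, some tasks may be very many iterations ahead of others. We therefore look for groups whose tasks can never drift far apart, and such that different groups do not constrain each other over many iterations.

Fix an integer $\Gamma\ge1$ and let $q=\lceil n/\Gamma\rceil$. Let $r$ be a retiming and $C$ a set of at least $q$ tasks. For a retiming $N$, let $\mathrm{lo}_C(N)$ and $\mathrm{hi}_C(N)$ be the $q$th smallest and the $q$th largest of the numbers $N_i-r_i$, $i\in C$. We say that $C$ is *$D$-rigid* if $\mathrm{hi}_C(N)-\mathrm{lo}_C(N)\le D$ for every retiming $N$.

**Lemma 2** *Let $M\ge2$ be an even integer. There exist a retiming $r$, an integer $D$ with $1\le D\le M^{2\Gamma}$, and disjoint groups of at least $q$ tasks each, such that:*

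*(i) at most $2\Gamma n/M$ tasks belong to no group;*

*(ii) $\delta_r(i,j)\ge MD$ whenever $i$ and $j$ belong to different groups;*

*(iii) every group is $D$-rigid.*

**Proof** Start with $r=0$, $D=M^{2\Gamma}$ and a single group containing all tasks. We maintain (ii). Each step below adds one group and divides $D$ by $M^2$. Since there can be at most $\Gamma$ groups, there are fewer than $\Gamma$ steps.

Suppose that $\mathrm{hi}_C(N)-\mathrm{lo}_C(N)>D$ for some group $C$ and retiming $N$, and let $D'=D/M$. The interval $[\mathrm{lo}_C(N),\mathrm{hi}_C(N)]$ contains $M/2$ disjoint open intervals $(\alpha,\alpha+2D')$ with $\alpha$ integer. One of them contains $N_i-r_i$ for at most $2n/M$ tasks of $C$. Discard these tasks and replace $C$ by

$$C^-=\{i\in C\mid N_i-r_i\le\alpha\},\qquad C^+=\{i\in C\mid N_i-r_i\ge\alpha+2D'\}.$$

Both sets have at least $q$ tasks. Replace $r$ by the retiming

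$$r'=\max\big(r,\ \min(N-\alpha,\ r+D')\big).$$

We have $0\le r'-r\le D'$, with $r'=r$ on $C^-$ and $r'=r+D'$ on $C^+$.

Let $i\in C^-$ and $j\in C^+$. Since $N$ is a retiming, $\delta_r(i,j)\ge(N_j-r_j)-(N_i-r_i)\ge2D'$. Hence $\delta_{r'}(i,j)\ge D'$. Also $\delta_{r'}(j,i)=\delta_r(j,i)+D'\ge D'$. For tasks that were already in different groups, $\delta_{r'}\ge MD-D'\ge D'$. So (ii) holds with $D/M^2$ in place of $D$.

When no step applies, (iii) holds. The bound on the number of steps gives (i). ∎

### 4.2 Large and small groups

Let $1/\eta\ge2$ be an integer, and apply Lemma 2 with $\Gamma=\eta^{-4}$ and $M=2\eta^{-6}$. At most $\eta^2n$ tasks belong to no group. Let $K_0=MD$ and let $X$ consist of layers $0,\dots,K_0-1$. By (ii), two instances of $X$ from different groups are unrelated.

A group is *large* if it has at least $\eta^3n$ tasks, and *small* otherwise. Let $X_{\rm large}$ and $X_{\rm small}$ be the corresponding parts of $X$.

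**Lemma 3** *We have $T(X_{\rm large})\le K_0\,(\lambda^\infty+O(\eta n))$.*

**Proof** Cut a near-optimal schedule into windows. By rigidity, each window executes nearly an interval of layers of each large group. We select a few windows whose combined progress is $K_0$ for every large group, and replay them after translating each group separately. The details are in Appendix I. ∎

**Lemma 4** *The set $X_{\rm small}$ can be partitioned into a sequence of $O(\eta^2nK_0)$ batches such that $x$ is in an earlier batch than $y$ whenever $x\prec y$. Moreover, the batches can be split into configurations, using at most $K_0\,(\lambda^{DW}+O(\eta n))$ configurations in total.*

**Proof** Each small group is executed sequentially, one instance per batch, after a random delay. Every batch is then nearly covered by a scaled solution of (2). The details are in Appendix II. ∎

### 4.3 Comparison with the optimal cycle time

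**Theorem 1** *For every processor and every $\varepsilon\in(0,1/2]$, there is $K^*=\exp(O(\varepsilon^{-4}\log(1/\varepsilon)))$ such that, for every loop and every $K\ge K^*$,*

$$\lambda^{(K)}\le(1+\varepsilon)\lambda^\infty+\lambda^{DW}\le(2+\varepsilon)\lambda^\infty.$$

*If the processor is homogeneous, then $\lambda^{(K)}\le(1+\varepsilon)\lambda^\infty$.*

**Proof** Execute the batches of Lemma 4 in order, with $L$ idle steps after each. This gives $T(X_{\rm small})\le K_0(\lambda^{DW}+O(\eta n))$. Append this local schedule to that of Lemma 3, and insert the at most $\eta^2nK_0$ remaining instances by Lemma 1(a). Since $K_0\ge1/\eta$, additive constants are $O(\eta nK_0)$. Hence

$$T(X)+L\le K_0\,(\lambda^\infty+\lambda^{DW}+O(\eta n)).\tag{4}$$

On a homogeneous processor the two parts can be merged instead. List the instances of $X_{\rm small}$ batch by batch, with $wL$ blanks after each batch. View each step as $w$ positions. Write the list, in order, into the free positions of the local schedule of $X_{\rm large}$, and continue on new steps if needed. Instances of different batches are then at least $L$ steps apart, so the result is a local schedule.

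If new steps are needed, all steps but the last are full, counting blanks. The length is therefore at most

$$\max\big(T(X_{\rm large}),\ K_0n/w+O(\eta^2nK_0)+1\big).$$

As $n/w\le\lambda^\infty$, inequality (4) holds in this case without the term $\lambda^{DW}$.

Let $K^*=M^{2\Gamma+1}/\eta$, so that $K_0/K\le\eta$ for $K\ge K^*$. By Lemma 1(c) and (3), we get $\lambda^{(K)}\le(1+O(\eta))\lambda^\infty+\lambda^{DW}$. The last term is absent in the homogeneous case. It remains to take $\eta$ of order $\varepsilon$, with a small enough constant. ∎

## 5 Lower bounds

Given a sequence of tasks, a *circuit of height $H$* has an arc of distance 0 from each task to the next, and an arc of distance $H$ from the last task to the first. All these arcs have latency 1. Its instances of index $k$ form a chain, called *lap $k$*, which ends before lap $k+H$ begins. In a $K$-periodic schedule of period $\Lambda$, a lap therefore lies in an interval of $\lceil H/K\rceil\Lambda$ steps.

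In the loops below, a good schedule moves $H$ laps together along a long circuit. We show that a $K$-periodic schedule cannot imitate it when $K$ is much smaller than $H$.

Large distances are not essential. Renumbering the instances by a retiming preserves every $\lambda^{(K)}$ and can spread the height over $H$ arcs. Since the optimal schedules in Theorems 2 and 3 are $H$-periodic and meet a resource or circuit bound, these theorems also hold with distances 0 and 1 only.

### 5.1 Tightness of the factor 2

Fix an integer $\ell\ge2$, let $g=900\ell^6$, let $H$ be a positive multiple of $4\ell^2$, and let $u=gH/\ell$.

**Lemma 5** *There is a word $v$ over $\{1,\dots,g\}$, containing each letter exactly $H$ times, with the following property. No word of length $2g\ell H$ having a period at most $u/4$ has a common subsequence of length $u$ with $v$.*

**Proof** A random word has this property with positive probability. The count is in Appendix III. ∎

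**Theorem 2** *For every $\varepsilon>0$, there exist a processor with two resources and $L=1$, a constant $c>0$, and loops with arbitrarily large $n$, such that*

$$\lambda^\infty=\lambda^{DW}=n/2\qquad\text{and}\qquad\lambda^{(K)}\ge(2-\varepsilon)\lambda^\infty\quad\text{for all }K\le cn.$$

**Proof** Let $A=g\ell$. Both resources have availability $2A$. For $p=1,\dots,A$, class $x_p$ requires $(A+p,A-p)$ and class $y_p$ requires $(A-p,A+p)$. The only configurations with more than one element are the pairs $\{x_p,y_p\}$. We reindex the classes as $x_{\alpha,j}$ and $y_{\alpha,j}$, with $1\le\alpha\le g$ and $1\le j\le\ell$.

The loop consists of the following disjoint circuits.

- For each letter $\alpha$, a circuit $\nu_\alpha$ of height 1. It is made of $\ell$ runs, and run $j$ has $H$ tasks of class $y_{\alpha,j}$.
- A circuit $\mu$ of height $H$. It is obtained from the word $v$ by replacing each letter $\alpha$ with a block of $\ell$ tasks, of classes $x_{\alpha,1},\dots,x_{\alpha,\ell}$.

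Thus $n=2g\ell H$.

*An optimal schedule.* Go through the tasks of $\mu$ in order. For a task of class $x_{\alpha,j}$, execute $H$ consecutive instances in $H$ steps, paired with the next run of $\nu_\alpha$, which has class $y_{\alpha,j}$. One pass executes every task $H$ times and uses only pairs. So $\lambda^{(H)}\le n/2$, and (3) gives $\lambda^\infty=\lambda^{DW}=n/2$.

*$K$-periodic schedules.* Consider one of period $\Lambda$, with $K\le H/(4\ell^2)$. Record the letter $\alpha$ each time a run of $\nu_\alpha$ begins. No two letters are recorded at the same step, and the recorded word has period $Kg\ell\le u/4$. During a lap of $\mu$, at most $\lceil H/K\rceil Kg\ell\le2g\ell H$ letters are recorded.

Suppose that two instances of this lap belong to the same block $\alpha$ and are paired, at times $t<t'$. Their partners belong to different runs of $\nu_\alpha$, so $\alpha$ is recorded in $(t,t']$. Hence the blocks with at least two paired instances give a common subsequence of $v$ and of the word recorded during the lap. By Lemma 5 there are fewer than $u$ such blocks.

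A lap therefore has at most $gH+u\ell=n/\ell$ paired instances. Every pair contains an instance of $\mu$, so a period has at most $Kn/\ell$ pairs. Thus $\Lambda\ge Kn(1-1/\ell)$. Take $\ell\ge2/\varepsilon$ and $c=1/(8g\ell^3)$. ∎

### 5.2 Processors that are not homogeneous

Let $\beta=2^{-10}$ and let $H$ be a positive multiple of $2^{10}$. Consider a word made of $H$ blocks, each equal to $\mathsf{a\,b\,aa\,bb}$ or to $\mathsf{aa\,bb\,a\,b}$. It has $4H$ runs of equal letters, numbered $0,\dots,4H-1$. A run is *short* if it has one letter.

**Lemma 6** *The blocks can be chosen so that the following holds. Let $1\le K\le\beta H$, let $\mathcal M$ be a union of $K$ distinct residue classes modulo $4K$, and let $\kappa_0\le\dots\le\kappa_{4H}$ be integers. Then*

$$\sum_{p=0}^{4H-1}|\kappa_{p+1}-\kappa_p-1|+\big|\{p<4H\mid\text{run }p\text{ is short and }\kappa_p\in\mathcal M\}\big|>\beta H.\tag{5}$$

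**Proof** The blocks are chosen independently at random. The count is in Appendix III. ∎

**Theorem 3** *Consider a processor with $L\ge2$ that is not homogeneous. There are loops with arbitrarily large $n$ such that*

$$\lambda^{(K)}\ge\big(1+2^{-20}w^{-2}\big)\lambda^\infty\qquad\text{for all }K\le2^{-13}n/w.$$

**Proof** *Cells.* We have $w\ge2$. Some multiset of size $w$ is a configuration and some other is not. Pass from one to the other by exchanging one element at a time. This yields a multiset $h$ of size $w-1$ and two classes $\mathsf a,\mathsf b$, such that $h+\mathsf a$ is a configuration and $h+\mathsf b$ is not. An *$\mathsf a$-cell* is a set of tasks with classes $h$, and has latency 1.

Let $h'+\mathsf b$ be a maximal configuration containing $\mathsf b$. If $h'$ is not empty, a *$\mathsf b$-cell* is a set of tasks with classes $h'$, and has latency $\theta=1$. Otherwise $\mathsf b$ cannot share a step with any task. A $\mathsf b$-cell is then a single task of class $\mathsf b$, and has latency $\theta=2$.

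*The loop.* It has three disjoint parts.

- The *frame* is a cyclic sequence of $2H$ $\mathsf a$-cells, $2H$ $\mathsf b$-cells, $2H$ $\mathsf a$-cells and $2H$ $\mathsf b$-cells. Every task of a cell has an arc to every task of the next cell, with the latency of its own cell. The distance is 1 from the last cell to the first, and 0 elsewhere.
- A circuit $\nu$ of height 1 has $H$ tasks of class $\mathsf a$ followed by $H$ tasks of class $\mathsf b$.
- A circuit $\mu$ of height $H$ has the classes given by the word of Lemma 6.

We have $n\le8wH$, so the values of $K$ in the statement satisfy $K\le\beta H$. Together, $\mu$ and $\nu$ have $4H$ tasks of each of the two classes. The frame gives $\lambda^\infty\ge\lambda_0:=4H(1+\theta)$.

In a schedule, an instance of a cell *owns* the steps from its first task up to, but excluding, the first task of the next cell instance. A *round* consists of the steps owned by $2H$ consecutive cells of the same kind.

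*An optimal schedule.* Execute the frame without delay. Each cell then has room for one further task, of class $\mathsf a$ or $\mathsf b$ according to its kind. During each iteration of the frame, execute $H$ consecutive instances of the next block of $\mu$, task by task and one run per round. A run of two tasks fills its round. The two short runs fill half of an $\mathsf a$-round and half of the following $\mathsf b$-round, and one lap of $\nu$ fills the other halves. This schedule is $H$-periodic and shows that $\lambda^\infty=\lambda_0$.

*Stray instances.* Now consider a $K$-periodic schedule of period $K\lambda_0+\xi$. All counts below are per period. A cell instance is *tight* if the number of steps it owns equals its latency, in which case all its tasks start together. At most $\xi$ cell instances are not tight, and they own at most $3\xi$ steps.

An instance of $\mu$ or $\nu$ is *placed* if its step is owned by a tight cell of the same kind as its class. Otherwise it is *stray*. Among the instances of $\mu$ and $\nu$, a tight $\mathsf a$-cell holds at most one, which has class $\mathsf a$. A tight $\mathsf b$-cell holds either one instance of class $\mathsf b$, or at most $w$ instances of class $\mathsf a$.

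The cells that are not tight hold at most $3w\xi$ instances, including all stray instances of class $\mathsf b$. There are as many $\mathsf b$-cells as instances of class $\mathsf b$ in $\mu$ and $\nu$. So at most $3w\xi$ $\mathsf b$-cells lack a placed instance. The number $S$ of stray instances thus satisfies

$$S\le3w\xi+3w^2\xi\le6w^2\xi.\tag{6}$$

*Marked rounds.* A period has $4K$ rounds. The instances of $\nu$ form a chain, along which the class changes $2K$ times per period. If two consecutive rounds both contain placed instances of $\nu$, a change occurs between the last one in the first round and the first one in the second. This can happen for at most $2K$ of the $4K$ pairs of consecutive rounds. Each round belongs to two such pairs, so at least $K$ rounds contain no placed instance of $\nu$. Mark exactly $K$ of them, periodically.

A round has at most $2H$ placed instances, and a period has $8HK-S$. Hence the marked rounds contain at least $2HK-S$ placed instances, all from $\mu$.

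*The runs of $\mu$.* Number the rounds consecutively. Let $\kappa_p^k$ be the round in which run $p$ of lap $k$ starts. Set $\kappa_{4H}^k=\kappa_0^{k+H}$ and $d_p^k=\kappa_{p+1}^k-\kappa_p^k\ge0$. Since $\kappa_0^{k+K}=\kappa_0^k+4K$, the $4HK$ numbers $d_p^k$ with $0\le k<K$ have sum $4HK$.

For all but $2S$ runs, the first instance of the run and that of the next run are both placed, and then $d_p^k$ is odd. So $d_p^k=0$ at most $2S$ times. As the mean is 1, it follows that

$$\sum_{p,k}|d_p^k-1|\le4S,\tag{7}$$

and that $d_p^k\ge3$ at most $S$ times.

Call a run *regular* if these two first instances are placed and $d_p^k=1$. At most $3S$ runs are irregular. The placed instances of a regular run all lie in the round where it starts.

The laps form $H$ chains, according to their index modulo $H$. In each chain, at most one regular run starts in a given round. So at most $HK$ regular runs start in marked rounds. These runs contain at least $2HK-S-6S$ instances, and each has at most two. Therefore at most $7S$ of them are short. Including the irregular runs, at most $10S$ short runs start in marked rounds.

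*Conclusion.* By this bound and (7), the left-hand side of (5) is at most $14S/K$ for some lap, with $\mathcal M$ the set of marked rounds. Lemma 6 gives $S>\beta HK/14$. By (6) and $\lambda_0\le12H$,

$$\frac{\xi}{K\lambda_0}>\frac{\beta}{1008\,w^2}>\frac{2^{-20}}{w^2}.\qquad∎$$

For the ST200 resources in Table 2 of [1], one may take $\mathsf a=$ ALU, $\mathsf b=$ MEM, $h=$ {MEM, ALU, ALU} and $h'=$ {ALU, ALU, ALU}. The construction then uses only these two classes and unit latencies.

### 5.3 Dependence of the unrolling factor on the processor

The last example shows that Theorem 1 fails without unrolling, and that $K^*$ must grow with the number of resources.

**Proposition 1** *For every $m\ge2$, there are a processor with $m$ resources and a loop such that $\lambda^{(K)}\ge\frac{m}{4K}\lambda^\infty$ for all $K$.*

**Proof** Take a circuit of height $m$ made of $2m$ segments of $m$ tasks. All availabilities equal $B=m^{2m+1}$. Task $s$ of segment $j$ requires $B-(m-1)m^j$ units of resource $s$ and $m^j$ units of every other resource, for $1\le s\le m$ and $1\le j\le2m$. Each segment is a feasible set. A task of a later segment requires at least $m^{j+1}$ units of resource $s$, so tasks of different segments cannot share a step.

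Number the tasks $p=0,\dots,2m^2-1$. For $0\le k'<m$, start instance $km+k'$ of task $p$ at time $2m^2k+p+k'$. This satisfies (1). Each step contains at most $m$ cyclically consecutive tasks, which lie in at most two segments. Splitting each step in two gives $\lambda^\infty\le4m$.

In a $K$-periodic schedule of period $\Lambda$, a lap lies within $m\Lambda$ steps. So at least $m$ of its segments lie within $\Lambda$ steps each. Their $m^2$ tasks have distinct start times modulo $\Lambda$, which gives $\Lambda\ge m^2$. ∎

## 6 Summary and Conclusions

For a given processor, let $\rho=\limsup_{K\to\infty}\sup\lambda^{(K)}/\lambda^\infty$, where the supremum is over all loops. This is the loss that bounded unrolling cannot remove. We have proved that $\rho\le2$ for every processor, and that no smaller constant holds for all processors. When $L\ge2$, we have $\rho=1$ if and only if the processor is homogeneous. On the other processors, even an exact RCMSP solver loses a fixed fraction of the throughput of some loops, unless the code has quadratic size.

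Several questions remain. Our unrolling factor is far too large for practical use, and we do not know whether a polynomial in $1/\varepsilon$ suffices. The gap in Theorem 3 is very small, and the value of $\rho$ for the ST200 is unknown. Register constraints are ignored, as in [1]. Finally, we give no efficient way to find the retiming of Lemma 2. Once it is known, an optimal local schedule on a fixed homogeneous processor with unit latencies can be computed in polynomial time by the recent algorithms of [13, 9].

## Appendix I - Proof of Lemma 3

Let $\lambda=\lambda^\infty+\eta n$ and let $\sigma$ be a schedule of cycle time less than $\lambda$. Let $N_i(t)$ be the number of instances of $i$ started before time $t$. By (1), $N(t)$ is a retiming.

Let $W=nD/\eta$. Window $p$ is the time interval $[pW,(p+1)W)$. For a large group $C$, set

$$f_C(p)=\mathrm{lo}_C(N(pW)),\qquad\Delta_C(p)=f_C(p+1)-f_C(p)\ge0.$$

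*Choice of the windows.* Since the cycle time is less than $\lambda$, there is an integer $P\ge1$ with $f_C(P)-f_C(0)\ge PW/\lambda$ for all large $C$. Consider the linear program

$$\min\Big\{\sum_{p<P}z_p\ \Big|\ \sum_{p<P}\Delta_C(p)\,z_p\ge K_0\ \text{ for all large }C,\ \ z\ge0\Big\}.$$

The constant solution $z_p=K_0\lambda/(PW)$ is feasible and has value $K_0\lambda/W$. There are at most $\eta^{-3}$ large groups, so a basic optimal solution has at most $\eta^{-3}$ non-zero entries. Rounding them up gives a list of windows $p_1,\dots,p_J$, possibly with repetitions, such that

$$J\le K_0\lambda/W+\eta^{-3},\qquad\sum_j\Delta_C(p_j)\ge K_0\ \text{ for all large }C.$$

Choose integers $0\le\Delta_C^j\le\Delta_C(p_j)$ with $\sum_j\Delta_C^j=K_0$. Partition $X_{\rm large}$ into $X_1,\dots,X_J$, where $X_j$ contains the next $\Delta_C^j$ layers of each large group $C$. No instance of a later part precedes an instance of an earlier part.

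*Scheduling one part.* Fix $j$ and write $p=p_j$. For each $C$ separately, translate the indices of its instances in $X_j$ so that they occupy layers $f_C(p),\dots,f_C(p)+\Delta_C^j-1$. By rigidity and the definition of $\mathrm{lo}_C$ and $\mathrm{hi}_C$, all but at most $2(q-1)\le2\eta^4n$ tasks $i\in C$ satisfy

$$N_i(pW)-r_i\le f_C(p)+D,\qquad N_i((p+1)W)-r_i\ge f_C(p+1).$$

For such a task, $\sigma$ executes all the translated instances in window $p$, except possibly the first $D$.

Keep the instances of $X_j$ whose translates are executed in window $p$, and give each the step of its translate. This is a local schedule of length $W$. Indeed, each step uses a subset of a step of $\sigma$, translation preserves the constraints within a group, and there is no constraint between groups. By Lemma 1(a),

$$T(X_j)\le W+2L\Big(nD+2\eta^4n\sum_C\Delta_C^j\Big).$$

*Total length.* Using Lemma 1(b), $nD=\eta W$ and $\sum_{j,C}\Delta_C^j\le\eta^{-3}K_0$, we get

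$$T(X_{\rm large})\le JW(1+3L\eta)+4L\eta nK_0.$$

Finally, $JW\le K_0\lambda+\eta^{-4}nD=K_0(\lambda+\eta^2n/2)$, and $\lambda=O(n)$ by (3). ∎

## Appendix II - Proof of Lemma 4

It suffices to treat one layer and to repeat the construction for the $K_0$ layers in order. We may assume that a small group exists. Then $\eta^3n>1$, so $P=\lceil\eta^2n\rceil$ satisfies $P\le2\eta^2n$.

Order the instances of each small group $C$ in the layer by a linear extension of $\prec$. Draw independent delays $d_C$, uniformly in $\{0,\dots,P-1\}$. Put the $p$th instance of $C$ in batch $d_C+p$. There are at most $P+\eta^3n\le(1+\eta)P$ batches. The order condition holds because different groups are unrelated.

Let $n_c$ be the number of tasks of class $c$ in the loop. The number $Z$ of instances of class $c$ in a given batch is a sum of independent indicators, one per group. Its mean is at most $n_c/P$, and so is its variance. Therefore

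$$\mathbb E\max(0,Z-n_c/P)\le\sqrt{\operatorname{Var}Z}\le\sqrt{n/P}\le1/\eta.$$

Take an optimal solution of (2) and add up the weights of the feasible sets that have the same configuration. Divide these weights by $P$ and round them up. The processor has $O(1)$ configurations, so this gives $\lambda^{DW}/P+O(1)$ steps with room for at least $n_c/P$ instances of each class $c$. Give every remaining instance of the batch its own step.

The expected number of steps per batch is at most $\lambda^{DW}/P+O(1/\eta)$. For some choice of the delays, the total is thus at most

$$(1+\eta)\big(\lambda^{DW}+O(P/\eta)\big)=\lambda^{DW}+O(\eta n).\qquad∎$$

## Appendix III - Proofs of Lemmas 5 and 6

**Proof of Lemma 5** Choose $v$ uniformly among the words containing each letter $H$ times. The probability that $u$ given positions carry given letters is at most $(H/(gH-u))^u\le(2/g)^u$. Hence a fixed word of length $2g\ell H$ has a common subsequence of length $u$ with $v$ with probability at most

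$$\binom{gH}{u}\binom{2g\ell H}{u}\Big(\frac2g\Big)^u\le\Big(\frac{4e^2\ell^3}{g}\Big)^u\le\Big(\frac{30\ell^3}{g}\Big)^u=g^{-u/2}.$$

At most $2g^{u/4}<g^{u/2}$ words of this length have a period at most $u/4$. The union bound concludes. ∎

**Proof of Lemma 6** Choose each block independently and uniformly among the two possibilities. By translating $\kappa$ and $\mathcal M$ together, we may assume that $\kappa_0=0$. Only sequences for which the sum in (5) is at most $\beta H$ need to be considered.

Such a sequence is determined by the positive and negative parts of the numbers $\kappa_{p+1}-\kappa_p-1$. These are $8H$ non-negative integers with sum at most $\beta H$. So there are at most $\binom{8H+\beta H}{\beta H}\le(9e/\beta)^{\beta H}$ sequences. There are at most $\sum_{K=1}^{\beta H}16^K\le32^{\beta H}$ pairs $(K,\mathcal M)$. The total number of choices is at most $(288e/\beta)^{\beta H}<e^{14\beta H}$.

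Fix one choice. Since $\kappa_{4H}\ge4H-\beta H$, the interval $[0,\kappa_{4H})$ contains at least $H-\beta H/4-K$ elements of $\mathcal M$. At most $\beta H$ integers of this interval are missing from $\kappa_0,\dots,\kappa_{4H-1}$. Hence $\kappa_p\in\mathcal M$ for at least $H/2$ runs $p$. We can select $H/8$ of them in distinct blocks.

The selected runs are short independently, each with probability $1/2$. If (5) fails, at most $\beta H\le H/32$ of them are short. By Hoeffding's inequality, this has probability at most

$$\exp\Big(-\frac{2(H/32)^2}{H/8}\Big)=e^{-H/64}=e^{-16\beta H}.$$

By the union bound, (5) holds for all choices with positive probability. ∎
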